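# Confirmation, Prediction, and Computational Power in Solomonoff Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kusum has asked for versions of difference and density randomness relative to a c.e. semimeasure. We define them through the posterior probability that a $\Pi^0_1$ law is never violated, and we study how the computational power of the data affects Solomonoff induction when the data need not be random.

Our first theorem concerns confirmation. Suppose a sequence computes a completion of Peano arithmetic, or a c.e. set that is not $K$-trivial. Then it obeys a law whose posterior has lower limit zero under every optimal c.e. semimeasure. This extends to arbitrary sequences several theorems known for Martin-Löf random ones. We also show that, under a universal mixture, the posteriors of all true laws have a common positive lower bound exactly on the $K$-trivial sequences.

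Our second theorem concerns prediction. Every set is computable from a sequence on which the predictions of every optimal c.e. semimeasure converge to those of the uniform measure. Such a sequence cannot be Martin-Löf random if it computes the halting problem. Its randomness deficiency can nevertheless be bounded, up to a constant, by any prescribed computable, nondecreasing, unbounded function.

## 1 Introduction

### 1.1 Outline

We ask two things of an inductive method. It should predict the next observation, and it should come to trust the general laws that the observations obey. For data drawn from a computable measure, Solomonoff [18] proved that his method almost surely succeeds at the first task. Hutter [10] has argued that it is also well suited to the second.

On Martin-Löf random data, the halting problem interferes with both tasks. Bienvenu, Hölzl, Miller and Nies [2] proved that a random sequence computes $\varnothing'$ exactly when some $\Pi^0_1$ class containing it has lower density zero there. In other words, the probability of some true law keeps returning to values near zero. Hutter and Muchnik [11] found a random sequence on which an optimal predictor fails to converge. Kusum [13, §7] then showed how to turn any oscillation of density along a random sequence into such a failure. Her argument applies to every Turing complete random sequence, and to some incomplete ones.

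All these results measure density with a computable measure for which the data are random. Kusum [13, §8.3] proposed measuring randomness with the predictor itself, and noted that difference and density randomness have no formulation for semimeasures. Bienvenu, Hölzl, Porter and Shafer [3] had studied semimeasure versions of other randomness notions. We supply the missing definitions and find that, without randomness, the two inductive tasks come apart.

The paper is organized as follows. Section 2 gives the definitions. Section 3 proves that a sequence which is difference random for some c.e. semimeasure computes no member of a deep $\Pi^0_1$ class, and that every c.e. set it computes is $K$-trivial. For the uniform measure, these are theorems of Bienvenu and Porter [4], extending Stephan [19] and Levin [14], and of Hirschfeldt, Nies and Stephan [9]. Section 4 derives a characterization of $K$-triviality and relates the new notions to the classical ones. Section 5 shows that convergence of predictions puts no upper bound on the computational power of the data. Section 6 lists some remaining questions.

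### 1.2 Preliminaries

We follow the notation of [13]; see [5] for background. The first $n$ bits of a sequence $\alpha$ are written $\alpha_{1:n}$, the empty string is $\epsilon$, and $\lambda$ is the uniform measure. We say that $f=O(g)$ *along* $\alpha$ if $f(\alpha_{1:n})\le Cg(\alpha_{1:n})$ for some $C$ and all $n$.

A *semimeasure* is a function $\nu:\{0,1\}^*\to[0,1]$ whose *defect*
$$\Delta_\nu(\sigma)=\nu(\sigma)-\nu(\sigma0)-\nu(\sigma1)$$
is nonnegative. Its predictions are $\nu(x\mid\sigma)=\nu(\sigma x)/\nu(\sigma)$. Every c.e. semimeasure $\nu$ is the limit of a computable nondecreasing sequence of rational-valued semimeasures $\nu_t$.

**Definition 1.2.1.** *A c.e. semimeasure $M$ is optimal if for every c.e. semimeasure $\nu$ there is $c>0$ with $M\ge c\nu$. It is a universal mixture if $c$ can always be chosen so that $M-c\nu$ is a semimeasure.*

A Bayesian mixture of all c.e. semimeasures with positive c.e. weights is a universal mixture. So is the Solomonoff prior of a monotone machine that is universal by adjunction [20]. Throughout, $M$ is a fixed universal mixture. Thus every c.e. semimeasure $\nu$ satisfies
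$$\Delta_\nu=O(\Delta_M).\tag{1}$$

A *c.e. weight* is a function $b:\{0,1\}^*\to[0,\infty]$ that is the limit of a computable nondecreasing sequence $b_t$ of finitely supported nonnegative rational functions. Let $m(\sigma)=2^{-K(\sigma)}$, where $K$ is prefix-free complexity. By the coding theorem, every c.e. weight with finite sum is $O(m)$. The c.e. semimeasure $\sigma\mapsto\sum_{\tau\succeq\sigma}m(\tau)$ has defect $m$, so
$$m=O(\Delta_M),\quad\text{and in particular}\quad m=O(M).\tag{2}$$

A sequence $\alpha$ is *$K$-trivial* if $m(n)=O(m(\alpha_{1:n}))$. We use two published theorems repeatedly.

**Theorem 1.2.2. (Nies [17])** *If $\alpha$ is $K$-trivial, then $K\le K^\alpha+O(1)$, and every sequence computable from $\alpha$ is $K$-trivial.*

**Theorem 1.2.3. (Kučera [12], Gács [8], relativized)** *Let $\mathcal C$ be a $\Pi^0_1$ class relative to $B$ with $\lambda(\mathcal C)>0$. For every set $A$ there is $\gamma\in\mathcal C$ with $A\le_T\gamma\oplus B$.*

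## 2 Randomness Relative to a Semimeasure

### 2.1 The Posterior of a Law

A *tree* is a set of strings closed under prefixes. A sequence *obeys* a tree $T$ if all its prefixes lie in $T$, and $[T]$ is the set of such sequences. A *law* is a tree with c.e. complement, that is, a hypothesis whose violations are eventually recognized. Let $\partial T$ be the set of minimal strings outside $T$.

**Definition 2.1.1.** *For a semimeasure $\nu$, a tree $T$ and $\sigma\in T$, the refuted mass and the surviving mass are*
$$\kappa^T_\nu(\sigma)=\sum_{\tau\in\partial T,\ \tau\succ\sigma}\nu(\tau),\qquad s^T_\nu(\sigma)=\nu(\sigma)-\kappa^T_\nu(\sigma).$$
*If $\nu(\sigma)>0$, the posterior of $T$ is $\nu(T\mid\sigma)=s^T_\nu(\sigma)/\nu(\sigma)$.*

If $\nu$ is a measure, this is the conditional probability of $[T]$. If $\nu$ describes the output of a probabilistic machine, it is the conditional probability that the output never violates $T$. An output that merely stops is not counted as a violation. This convention favors confirmation, so it makes our negative result stronger.

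**Fact 2.1.2.** *The surviving mass is nonnegative, linear in $\nu$, and nondecreasing in $T$. Moreover,*
$$s^T_\nu(\sigma)=\Delta_\nu(\sigma)+\sum_{x:\ \sigma x\in T}s^T_\nu(\sigma x).$$

*Proof.* The values of $\nu$ on a prefix-free set of extensions of $\tau$ sum to at most $\nu(\tau)$. This gives nonnegativity and monotonicity in $T$. Linearity is clear. For the identity, split $\kappa^T_\nu(\sigma)$ according to the bit following $\sigma$. □

### 2.2 Difference and Density Randomness

**Definition 2.2.1.** *Let $\nu$ be a c.e. semimeasure. A sequence $\alpha$ is $\nu$-Martin-Löf random if $M=O(\nu)$ along $\alpha$. Such a sequence is*

1. *$\nu$-difference random if $\liminf_n\nu(T\mid\alpha_{1:n})>0$ for every law $T$ that it obeys;*
2. *$\nu$-density random if $\lim_n\nu(T\mid\alpha_{1:n})=1$ for every law $T$ that it obeys.*

For a computable measure, the first condition is Levin's characterization of Martin-Löf randomness. For $\nu=\lambda$, clause 1 is the characterization of difference randomness in [2], and clause 2 is the definition of density randomness in [16].

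Every sequence is $M$-Martin-Löf random. For $\nu=M$, the two clauses are therefore purely statements about confirmation.

**Proposition 2.2.2.** *Suppose $\alpha$ is $\nu$-Martin-Löf random and obeys $T$. Then $\nu(T\mid\cdot)=O(M(T\mid\cdot))$ along $\alpha$. Hence a sequence is $M$-difference random if and only if it is difference random for some c.e. semimeasure.*

*Proof.* If $M-c\nu$ is a semimeasure, Fact 2.1.2 gives $s^T_M\ge c\,s^T_\nu$. Divide by $M$, which is $O(\nu)$ along $\alpha$. □

In particular, $M$-difference randomness does not depend on the choice of universal mixture. Neither does $M$-density randomness, since a change of mixture alters both $M$ and $\kappa^T_M$ by bounded factors.

## 3 Confirmation and Computational Power

### 3.1 Laws That Compress

A code designed under the assumption $T$ needs to satisfy Kraft's inequality only on $T$. Such a code may describe the data far more briefly than $K$ does.

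**Definition 3.1.1.** *A tree $T$ compresses $\alpha$ if $\alpha$ obeys $T$ and some c.e. weight $b$ with $\sum_{\sigma\in T}b(\sigma)<\infty$ is not $O(m)$ along $\alpha$.*

The next theorem says that Solomonoff induction cannot keep trusting such a hypothesis. It makes no effectivity assumption on $T$ or $\alpha$.

**Theorem 3.1.2.** *If a tree $T$ compresses $\alpha$, then $\liminf_n M(T\mid\alpha_{1:n})=0$.*

Suppose the posterior stays away from zero. Whenever we force $M$ to put mass outside $T$, it must put a fixed factor more on the prefixes of $\alpha$ below that mass. Compression lets us repeat this amplification until $M(\epsilon)>1$. The nesting of the repetitions is adapted from the decanter and golden run methods of [6, 17].

*Proof.* Suppose the lower limit is positive, and write $\kappa=\kappa^T_M$. By Fact 2.1.2, surviving mass does not increase along $\alpha$, so the posterior is positive at every prefix. We may therefore fix a rational $q>1$ such that
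$$q\,\kappa(\sigma)<M(\sigma)\quad\text{for all }\sigma\prec\alpha.\tag{3}$$
Let $b$ witness compression, scaled so that $\sum_{\sigma\in T}b(\sigma)\le1$.

*Construction.* For each $k\ge1$, put $c=k^{-3}$ and run the following computable process.

An *order* $o$ has a rank in $\{0,\dots,k\}$, a location (a string), and a positive rational weight $w_o$. The $j$-th order issued, for $j\ge1$, has quota $\eta_o=2^{-j}$. After being issued, an order may become *ready*, and after that it may be *filled*. Both states are permanent.

Orders of positive rank issue suborders. We use the following quantities.

- $a_o(\tau)$ is the total weight of the filled suborders of $o$ located at $\tau$.
- $d_o(\tau)=\eta_o2^{-2|\tau|-1}$, so that $\sum_\tau d_o(\tau)=\eta_o$.
- $W_i(\sigma)$ is the total weight of the ready orders of rank $i$ located at strings $\tau\succeq\sigma$.
- $F_i(\sigma)\le W_i(\sigma)$ is the corresponding total for filled orders.

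We begin with one order, of rank $k$, location $\epsilon$ and weight $1$. At stage $t$, the orders issued before that stage go through three steps.

1. Every order of rank $0$ becomes ready. An order $o$ of positive rank becomes ready if $\sum_\tau a_o(\tau)\ge w_o+\eta_o$.
2. Every order $o$ that is not ready considers each $\tau$ extending or equal to its location. Suppose $o$ has no unfilled suborder at $\tau$, and $a_o(\tau)+d_o(\tau)\le\eta_ob_t(\tau)$. Then $o$ issues a suborder at $\tau$, of weight $d_o(\tau)$ and rank one lower than its own.
3. A ready order of rank $i$ at $\sigma$ is filled if $M_t(\pi)>cq^iW_i(\pi)$ for all $\pi\preceq\sigma$.

Each stage is finite because $b_t$ has finite support. In the claims below, $a_o$, $W_i$ and $F_i$ denote limiting values.

*Claim 1. The suborders of $o$ have total weight at most $w_o+2\eta_o$. If $o$ has positive rank and becomes ready, then $\sum_{\tau\notin T}a_o(\tau)\ge w_o$.*

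Whenever $o$ issues a suborder, its filled suborders weigh less than $w_o+\eta_o$. Its unfilled ones, including the new ones, weigh at most $\sum_\tau d_o(\tau)=\eta_o$. For the second assertion, step 2 ensures $a_o\le\eta_ob$. Hence at most $\eta_o$ of the filled weight lies on $T$.

By Claim 1, the orders of rank $0$ have total weight at most $1+2\sum_o\eta_o\le3$. Indicating the dependence on $k$, it follows that $\sum_kW_0^{(k)}/(6k^2)$ is a c.e. semimeasure. So there is $c_0>0$ with $M\ge c_0k^{-2}W_0^{(k)}$ for all $k$. Fix $k$ so large that $c_0k>1$ and $q^k>k^3$. Since $M$ is positive,
$$M(\sigma)>cW_0(\sigma)\ \text{ for all }\sigma,\qquad cq^k>1.\tag{4}$$

*Claim 2. For every string $\sigma$ and rank $i$, we have $M(\sigma)\ge cq^iF_i(\sigma)$.*

Step 3 checks a stronger inequality whenever $F_i(\sigma)$ increases.

*Claim 3. Every ready order located at a prefix of $\alpha$ is eventually filled.*

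It suffices to show that $M(\pi)>cq^iW_i(\pi)$ for all $\pi\prec\alpha$, since the test in step 3 then succeeds at all large stages. For $i=0$ this is (4).

Let $i>0$. By Claim 1, each order counted in $W_i(\pi)$ has at least its own weight in filled suborders outside $T$. The location of each such suborder extends or equals a unique $\tau\in\partial T$, and $\tau\succ\pi$ because $\pi\in T$. Different orders have different suborders. Claim 2 and (3) now give
$$cq^iW_i(\pi)\le q\sum_{\tau\in\partial T,\ \tau\succ\pi}cq^{i-1}F_{i-1}(\tau)\le q\,\kappa(\pi)<M(\pi).$$

*Claim 4. Every order located at a prefix of $\alpha$ is eventually filled.*

We use induction on rank. By Claim 3, we need only show that the order becomes ready. This is immediate for rank $0$.

Suppose that $o$ has positive rank, is located on $\alpha$, and never becomes ready. Let $\tau\prec\alpha$ extend its location. Since $b(\tau)$ is finite, $o$ issues finitely many suborders at $\tau$. By induction all of them are filled. As $o$ issues no further one,
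$$\eta_ob(\tau)\le a_o(\tau)+d_o(\tau).$$
By Claim 1, $a_o+d_o$ is a c.e. weight with finite sum, so it is $O(m)$. Thus $b=O(m)$ along $\alpha$, contrary to the choice of $b$.

By Claim 4, the initial order is filled. Claim 2 and (4) then give $M(\epsilon)\ge cq^k>1$, a contradiction. □

### 3.2 Compression and Turing Reducibility

Being compressed by a law passes upward under Turing reducibility. The proof adapts the hungry sets of [9], with $m$ in place of Lebesgue measure.

**Lemma 3.2.1.** *If $\beta\le_T\alpha$ and some law compresses $\beta$, then some law compresses $\alpha$.*

*Proof.* Represent the reduction by a total computable monotone map $\Phi$ on strings, with $\beta=\bigcup_n\Phi(\alpha_{1:n})$. Let the law $S$ compress $\beta$, with witness $b$ such that $\sum_{\tau\in S}b(\tau)\le1$. Then $T=\Phi^{-1}(S)$ is a law obeyed by $\alpha$. Suppose that $T$ does not compress $\alpha$.

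Let $T_t$ be a decreasing computable approximation to $T$. For each $k$ we enumerate numbers $f_k(\tau,\sigma)$, initially zero. At stage $t$, go through the pairs with $\sigma\in T_t$, $|\sigma|\le t$ and $\tau\preceq\Phi(\sigma)$. Increase $f_k(\tau,\sigma)$ as far as the following two constraints allow:
$$\sum_{\tau'}f_k(\tau',\sigma)\le m_t(\sigma),\qquad\sum_{\sigma'\in T_t}f_k(\tau,\sigma')\le4^{-k}b_t(\tau).\tag{5}$$
Both constraints remain true when $t$ increases.

In the limit, let $g_k(\sigma)=\sum_\tau f_k(\tau,\sigma)$. If $\sigma\in T$ and $f_k(\tau,\sigma)>0$, then $\tau\in S$. Hence $\sum_{\sigma\in T}g_k(\sigma)\le4^{-k}$. The c.e. weight $\sum_k2^kg_k$ is therefore summable on $T$, and so it is at most $Cm$ along $\alpha$ for some $C$. Fix $k$ with $2^k>C$. Then $g_k(\sigma)<m(\sigma)$ for every $\sigma\prec\alpha$.

Given $\tau\prec\beta$, choose $\sigma\prec\alpha$ with $\tau\preceq\Phi(\sigma)$. At all large stages the first constraint in (5) is slack at $\sigma$, so the second is made tight at $\tau$. Thus
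$$a(\tau):=\sum_{\sigma'}f_k(\tau,\sigma')\ge4^{-k}b(\tau).$$
But $a$ is a c.e. weight with $\sum a\le\sum m\le1$. Hence $b=O(m)$ along $\beta$, a contradiction. □

### 3.3 A Negative Result for Confirmation

Consider a $\Pi^0_1$ class, and let $S$ be the law consisting of the prefixes of its members. The class is *deep* [4] if $\sum_{\tau\in S,\,|\tau|=n}M(\tau)$ tends to zero at a computable rate. The consistent completions of Peano arithmetic form a deep class [4, §7.1], and $\varnothing'$ computes one of them.

**Theorem 3.3.1.** *Let $\alpha$ be any sequence that computes a member of a deep $\Pi^0_1$ class, or a c.e. set that is not $K$-trivial. Then $\alpha$ obeys a law $T$ such that*
$$\liminf_n\nu(T\mid\alpha_{1:n})=0$$
*for every c.e. semimeasure $\nu$ for which $\alpha$ is $\nu$-Martin-Löf random. This includes every optimal $\nu$. In particular, $\alpha$ is not difference random for any c.e. semimeasure.*

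*Proof.* By Lemma 3.2.1, Theorem 3.1.2 and Proposition 2.2.2, it suffices to find a law that compresses the computed sequence $\beta$.

Suppose that $\beta$ lies in a deep class with law $S$. Choose a computable increasing $f$ such that the strings in $S$ of length $f(k)$ have total $M$-value at most $4^{-k}$. Put $b(\tau)=2^kM(\tau)$ if $|\tau|=f(k)$, and $b(\tau)=0$ at all other lengths. Then $b$ is summable on $S$. By (2), it is not $O(m)$ along $\beta$.

Suppose instead that $\beta$ is a c.e. set with enumeration $\beta^t$. Let $S$ be the law consisting of the strings that have no $0$ at a position belonging to $\beta$. For $|\tau|=n$, put $b(\tau)=m(n)$ if $\tau=\beta^t_{1:n}$ for some $t$, and $b(\tau)=0$ otherwise. The only strings in $S$ of positive weight are the prefixes of $\beta$, so $\sum_{\tau\in S}b(\tau)=\sum_nm(n)\le1$. If $b$ were $O(m)$ along $\beta$, then $\beta$ would be $K$-trivial. □

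## 4 Exact Characterizations

### 4.1 Uniform Confirmation and $K$-Triviality

Let $T_\alpha$ be the tree of prefixes of $\alpha$. Then $M(T_\alpha\mid\alpha_{1:n})$ is the probability that the universal source, having produced $\alpha_{1:n}$, never goes on to contradict $\alpha$.

**Theorem 4.1.1.** *For a universal mixture $M$ and any sequence $\alpha$, the following are equivalent:*

1. *$\alpha$ is $K$-trivial;*
2. *$\inf_nM(T_\alpha\mid\alpha_{1:n})>0$;*
3. *there is $\delta>0$ such that $M(T\mid\alpha_{1:n})\ge\delta$ for all $n$ and all laws $T$ obeyed by $\alpha$.*

*Proof.* Let $e(l)$ be the $M$-value of $\alpha_{1:l}$ followed by the bit $1-\alpha_{l+1}$. Then $\kappa^{T_\alpha}_M(\alpha_{1:n})=\sum_{l\ge n}e(l)$.

1 ⇒ 2. The function $e$ is summable and c.e. relative to $\alpha$. Theorem 1.2.2 gives $e(l)=O(m(l))$. By $K$-triviality and (2), there is $C$ with $e(l)\le C\Delta_M(\alpha_{1:l})$ for all $l$. Fact 2.1.2 yields
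$$\kappa^{T_\alpha}_M(\alpha_{1:n})\le C\sum_{l\ge n}\Delta_M(\alpha_{1:l})\le C\,s^{T_\alpha}_M(\alpha_{1:n}).$$
So the posterior is at least $1/(1+C)$.

2 ⇒ 1. The c.e. weight $b(\sigma)=m(|\sigma|)$ is summable on $T_\alpha$. By Theorem 3.1.2, it is $O(m)$ along $\alpha$.

2 ⇒ 3. Every law obeyed by $\alpha$ contains $T_\alpha$.

3 ⇒ 2. For $N\ge n$, the strings comparable with $\alpha_{1:N}$ form a law. Its refuted mass at $\alpha_{1:n}$ is $\sum_{n\le l<N}e(l)$. Let $N\to\infty$. □

**Corollary 4.1.2.** *A sequence of c.e. Turing degree is $M$-difference random if and only if it is $K$-trivial.*

*Proof.* Combine Theorems 3.3.1, 4.1.1 and 1.2.2. □

### 4.2 Agreement Between the Predictor and the True Measure

Kusum [13, §8.3] singled out the data that count as random for both the predictor and the true measure. With our definitions, this intersection recovers the classical notions.

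**Proposition 4.2.1.** *Let $\mu$ be a computable measure, and let $\alpha$ be $\mu$-Martin-Löf random.*

1. *$\alpha$ is $M$-difference random if and only if it is $\mu$-difference random, if and only if $\alpha\not\ge_T\varnothing'$.*
2. *If $\mu=\lambda$, then $\alpha$ is $M$-density random if and only if it is $\lambda$-density random.*

*Proof.* For part 1, by Proposition 2.2.2 and Theorem 3.3.1, it remains to show that $\alpha\ge_T\varnothing'$ if $\liminf_n\mu(T\mid\alpha_{1:n})=0$ for a law $T$ obeyed by $\alpha$. We recall the argument of [2, 7].

Let $U_k$ be the effectively open set generated by the strings $\sigma$ with $\mu([T]\cap[\sigma])<2^{-k}\mu(\sigma)$. Then $\alpha\in U_k$ and $\mu(U_k\cap[T])\le2^{-k}$. If $k$ enters $\varnothing'$ at stage $t$, effectively cover $U_{k,t}\cap[T]$ by a clopen set of measure less than $2^{1-k}$. These covers form a Solovay test, so $\alpha$ lies in only finitely many of them. Hence almost every $k\in\varnothing'$ is enumerated before $\alpha$ enters $U_k$, and $\alpha$ computes $\varnothing'$.

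For part 2, note that $M$ and $\lambda$ agree up to bounded factors along $\alpha$, and that $\kappa^T_\lambda=O(\kappa^T_M)$. This gives the forward implication.

For the converse, approximate a law $T$ obeyed by $\alpha$ by decreasing trees $T_t$ with $\partial T_t$ finite. Build a lower semicomputable function $g$, starting from zero. At stage $t$, for each $\tau\in\partial T_t$, add a constant on $[\tau]$ to bring $\int_{[\tau]}g\,d\lambda$ up to $M_t(\tau)$. The constant is nonnegative because the $M_t$ are nondecreasing semimeasures.

Then $g$ is integrable, $g(\alpha)=0$, and $\int_{[\sigma]}g\,d\lambda=\kappa^T_M(\sigma)$ for $\sigma\in T$. A density random point is a Lebesgue point of every integrable lower semicomputable function [16]. Hence $2^n\kappa^T_M(\alpha_{1:n})\to0$. □

## 5 Prediction on Turing Complete Sequences

Theorem 3.3.1 might suggest that Turing completeness also prevents convergence of predictions on arbitrary data. We now show that it does not. We first reduce convergence to an estimate on the defect of $M$. We then code $\varnothing'$ into a sequence with very small defects. Finally, we transmit that sequence by means of vanishing biases in coin tosses.

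### 5.1 The Defect Controls the Error

The next lemma uses the geometric mean of two semimeasures, which also underlies the Hellinger arguments in [11, 15] and [13, §5.2].

**Lemma 5.1.1.** *Let $\xi$ be a c.e. semimeasure, positive along $\alpha$, with $\Delta_M(\alpha_{1:n})/\xi(\alpha_{1:n})\to0$. Then $\xi(0\mid\alpha_{1:n})+\xi(1\mid\alpha_{1:n})\to1$. Moreover, for every optimal c.e. semimeasure $M'$ and each bit $x$,*
$$M'(x\mid\alpha_{1:n})-\xi(x\mid\alpha_{1:n})\to0.$$

*Proof.* By the Cauchy–Schwarz inequality, $\zeta=\sqrt{M'\xi}$ is a c.e. semimeasure. Optimality gives $\xi=O(\zeta)$, and (1) gives $\Delta_\zeta=O(\Delta_M)$. So $\Delta_\zeta/\zeta\to0$ along $\alpha$. Writing $p_x=M'(x\mid\sigma)$ and $q_x=\xi(x\mid\sigma)$, we have
$$\frac{2\Delta_\zeta(\sigma)}{\zeta(\sigma)}=\sum_x\left(\sqrt{p_x}-\sqrt{q_x}\right)^2+(1-p_0-p_1)+(1-q_0-q_1).$$
All terms on the right are nonnegative, so each tends to zero along $\alpha$. □

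### 5.2 Coding the Halting Problem

**Lemma 5.2.1.** *For every c.e. semimeasure $\rho$ there are a c.e. semimeasure $\nu$ and a sequence $\beta\equiv_T\varnothing'$ such that $\nu$ is positive along $\beta$ and*
$$\sum_{n\ge0}\frac{\Delta_\rho(\beta_{1:n})}{\nu(\beta_{1:n+1})}<\infty.$$

We place mass on a candidate extension of $\beta$, and abandon it if $\rho$ spends on it at a rate noticeably above the average. Each such abandonment raises the average, which bounds the mass we use. Comparisons of spending rates also drive the work of Barmpalias and Lewis-Pye [1] on left-c.e. reals. Here each new candidate branches off earlier than the previous one, so $\rho$ cannot reuse what it has already spent.

*Proof.* Define
$$\varepsilon_k=2^{-k-1},\quad E_k=2\cdot3^{4/\varepsilon_k},\quad u_0=1,\quad u_{k+1}=\frac{u_k}{2E_{k+1}},\quad N_k=\frac{E_ku_k}{u_{k+1}}.$$
Each $N_k$ is an integer, and
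$$\sum_{l>k}E_lu_l=\tfrac12\sum_{l\ge k}u_l\le u_k.\tag{6}$$

*Construction.* We create strings called *cells*. The only cell of level $0$ is $\epsilon$. The $j$-th child created for a cell $\tau$ of level $k$ is the cell $\tau0^{N_k-j}1$, of level $k+1$. We check below that $j$ never exceeds $N_k$.

When a cell $\tau$ of level $k$ is created, we put mass $u_k$ on the string $\tau0^{N_k}$. Let $\nu(\sigma)$ be the total mass placed so far on strings extending or equal to $\sigma$. At stage $t$, write $R=\rho_t/\nu$ for the current ratio.

We maintain a chain of cells $\tau_0\prec\dots\prec\tau_d$, initially just $\epsilon$. Each cell in the chain after the first is the latest child of its predecessor. For $k<d$, write $\tau_{k+1}=\pi_k1$. All the mass above $\tau_k$ lies above $\pi_k$, so $\nu(\pi_k)=\nu(\tau_k)$. Call $\tau_{k+1}$ *overpriced* at stage $t$ if
$$\frac{\rho_t(\pi_k)-\rho_t(\pi_k0)}{\nu(\tau_{k+1})}>R(\pi_k)+\varepsilon_k.\tag{7}$$

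At stage $t$, find the least $k<d$ such that $\tau_{k+1}$ is overpriced or $k$ enters $\varnothing'$ at that stage. If there is one, $\tau_k$ *discards* its child, and $\tau_{k+1},\dots,\tau_d$ leave the chain forever. Otherwise let $k=d$. In either case, create the next child of $\tau_k$ and append it to the chain.

*Bounding the mass.* Suppose a cell $\tau$ of level $k$ has discarded $i$ children. Put
$$w(\tau)=\nu(\tau0^{N_k-i}),\qquad r(\tau)=R(\tau0^{N_k-i}).$$
Thus $w(\tau)$ is $u_k$ plus the masses of the discarded children. We show by induction on stages that
$$w(\tau)\le E_ku_k.\tag{8}$$

Between discards, $w(\tau)$ is constant and $r(\tau)$ does not decrease. Consider a discard by $\tau=\tau_k$. Let $w=\nu(\pi_k0)$ and $r=R(\pi_k0)$ be the old values, and let $v=\nu(\tau_{k+1})$. The new values are $w+v$ and $r'=R(\pi_k)$. By the induction hypothesis and (6),
$$v=\sum_{l=k+1}^dw(\tau_l)\le u_k\le w.$$
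So a discard at most doubles $w(\tau)$.

None of $\tau_1,\dots,\tau_k$ is overpriced at this stage. For $l<k$, therefore,
$$R(\tau_{l+1})\le R(\pi_l)+\varepsilon_l\le R(\tau_l)+\varepsilon_l.$$
Since $R(\epsilon)\le1$, we obtain $r'\le R(\tau_k)\le2$.

If the discarded child is overpriced, (7) reads $r'(w+v)-rw>(r'+\varepsilon_k)v$. Equivalently,
$$r'-r>\varepsilon_k\,v/w.$$
The cell $\tau$ discards at most one child that is not overpriced, namely when $k$ enters $\varnothing'$. Before that discard, the quotients $v/w$ sum to at most $2/\varepsilon_k$, and the same holds after it. Each discard multiplies $w(\tau)$ by $1+v/w\le e^{v/w}$. Hence $w(\tau)\le2e^{4/\varepsilon_k}u_k\le E_ku_k$, which proves (8).

Each discarded child has mass at least $u_{k+1}$, so (8) gives $i<N_k$. There is therefore always room for the next child. Also $\nu(\epsilon)\le E_0+1$ at all stages.

*The limit.* A cell that stays in the chain forever has finitely many children, and the last one stays forever. So there are permanent cells $\tau_0\prec\tau_1\prec\cdots$, and their union $\beta$ is limit computable.

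Conversely, distinct cells of the same level are incomparable. Given $\beta$, we can thus find the stage at which the permanent $\tau_{k+1}$ is created. The number $k$ cannot enter $\varnothing'$ after that stage. Hence $\beta\equiv_T\varnothing'$.

Now let $\nu$ and $R=\rho/\nu$ denote limiting values. The permanent $\tau_{k+1}$ is never overpriced, so passing to the limit gives
$$\frac{\Delta_\rho(\pi_k)}{\nu(\tau_{k+1})}\le R(\pi_k)-R(\tau_{k+1})+\varepsilon_k.$$
From $\tau_k$ to $\pi_k$, the sequence $\beta$ consists of zeros and $\nu$ is constant. Therefore
$$\sum_{\tau_k\preceq\sigma\prec\pi_k}\frac{\Delta_\rho(\sigma)}{\nu(\sigma0)}\le\frac{\rho(\tau_k)-\rho(\pi_k)}{\nu(\tau_k)}=R(\tau_k)-R(\pi_k).$$
Adding these inequalities over all $k$ bounds the required series by $R(\epsilon)+\sum_k\varepsilon_k\le2$. Finally, divide $\nu$ by $E_0+1$ to obtain a c.e. semimeasure. □

### 5.3 A Positive Result for Prediction

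**Theorem 5.3.1.** *Let $A$ be any set, and let $h:\mathbb N\to\mathbb N\setminus\{0\}$ be computable, nondecreasing and unbounded. There is a sequence $\alpha$ such that:*

1. *$A\oplus\varnothing'\le_T\alpha$;*
2. *$M'(x\mid\alpha_{1:n})\to1/2$ for every optimal c.e. semimeasure $M'$ and both bits $x$;*
3. *$M(\alpha_{1:n})=O(h(n)2^{-n})$.*

*Proof.* Choose an infinite computable set of *signal positions*, so sparse that at most $\log_2h(n)$ of them lie in $[1,n]$. Let $\eta_k=1/(k+3)$ for $k\ge1$.

We divide the positions into blocks $(n_{k-1},n_k]$, with $n_0=0$. For a sequence $\gamma$, let $P_\gamma$ be the following product measure. A signal bit in block $k$ equals $\gamma_k$ with probability $\frac12+\eta_k$, and all other bits are fair. Choose the $n_k$ computably so that block $k$ has an odd number of signal bits, whose majority differs from $\gamma_k$ with probability at most $2^{-k-1}$.

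If $|\sigma|\le n_k$, then $P_\gamma(\sigma)$ depends only on $\tau=\gamma_{1:k}$, and we write it as $P_\tau(\sigma)$. If $n_k\le|\sigma|<n_{k+1}$, let $D(\sigma)$ be the string of the first $k$ signal majorities.

Define
$$\rho(\tau)=\sum\{M(\sigma):|\sigma|=n_{|\tau|},\ D(\sigma)=\tau\}.$$
This is a c.e. semimeasure. Telescoping across one block gives
$$\Delta_\rho(\tau)=\sum_{\sigma:\ D(\sigma)=\tau}\Delta_M(\sigma).\tag{9}$$

Apply Lemma 5.2.1 to $\rho$, obtaining $\nu$ and $\beta$. Define a c.e. semimeasure $\xi$ by $\xi(\epsilon)=\nu(\epsilon)$ and
$$\xi(\sigma)=\sum_{|\tau|=k}\nu(\tau)P_\tau(\sigma)\qquad(n_{k-1}<|\sigma|\le n_k).$$
For $n_k\le|\sigma|<n_{k+1}$, we have
$$\xi(\sigma)\ge\xi(\sigma0)+\xi(\sigma1)\ge\nu(\beta_{1:k+1})P_\beta(\sigma)>0\tag{10}$$
and
$$\left|\frac{\xi(\sigma x)}{\xi(\sigma0)+\xi(\sigma1)}-\frac12\right|\le\eta_{k+1}.\tag{11}$$
The latter holds because the quotient is a weighted average of the numbers $P_\tau(x\mid\sigma)$.

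Let $G$ be the set of sequences whose signal majorities all agree with $\beta$. Then $P_\beta(G)\ge1/2$. Put
$$L(\alpha)=\sum_n\frac{\Delta_M(\alpha_{1:n})}{\xi(\alpha_{1:n})}.$$
By (9), (10) and Lemma 5.2.1,
$$\int_GL\,dP_\beta\le\sum_k\ \sum_{\sigma:\ D(\sigma)=\beta_{1:k}}\frac{P_\beta(\sigma)\Delta_M(\sigma)}{\xi(\sigma)}\le\sum_k\frac{\Delta_\rho(\beta_{1:k})}{\nu(\beta_{1:k+1})}<\infty.$$

For any $C$, the sequences having a prefix $\sigma$ with $M(\sigma)>CP_\beta(\sigma)$ have $P_\beta$-measure at most $1/C$. Together with Markov's inequality, this shows that for a sufficiently large integer $C$ the class
$$\mathcal C=\{\alpha\in G:\ L(\alpha)\le C\ \text{ and }\ M(\alpha_{1:n})\le CP_\beta(\alpha_{1:n})\text{ for all }n\}$$
has positive $P_\beta$-measure. It is $\Pi^0_1$ relative to $\varnothing'$, since $M$, $\xi$ and $\beta$ are $\varnothing'$-computable.

Let $\alpha\in\mathcal C$. Since $L(\alpha)$ is finite, Lemma 5.1.1 and (11) give property 2. The sparsity of the signal positions gives $P_\beta(\alpha_{1:n})\le h(n)2^{-n}$, and hence property 3. By taking majorities, $\alpha$ computes $\beta$ and therefore $\varnothing'$.

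It remains to choose $\alpha\in\mathcal C$ that computes $A$. The distribution function $F(\alpha)=P_\beta\{\alpha':\alpha'<_{\mathrm{lex}}\alpha\}$ is $\varnothing'$-computable. It carries the atomless measure $P_\beta$ to Lebesgue measure on $[0,1]$. By effective compactness, the binary expansions of the points of $F(\mathcal C)$ form a $\Pi^0_1$ class relative to $\varnothing'$, and this class has positive $\lambda$-measure. Theorem 1.2.3 gives $\alpha\in\mathcal C$ with
$$A\le_TF(\alpha)\oplus\varnothing'\le_T\alpha\oplus\varnothing'\equiv_T\alpha.\qquad\square$$

Property 2 covers both on-sequence and off-sequence convergence. It also implies convergence of the normalized predictions.

The requirement that $h$ be unbounded cannot be dropped. With bounded $h$, the sequence would be Martin-Löf random and Turing complete, and the argument of [13, §7] would produce an optimal semimeasure that fails on it.

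Theorems 3.3.1 and 5.3.1 together separate the two inductive tasks.

**Corollary 5.3.2.** *There are a sequence $\alpha$ and a law $T$ obeyed by $\alpha$ such that every optimal c.e. semimeasure $M'$ satisfies*
$$M'(x\mid\alpha_{1:n})\to\tfrac12\quad(x=0,1)\qquad\text{and}\qquad\liminf_nM'(T\mid\alpha_{1:n})=0.$$

## 6 Conclusion

### 6.1 Main Contributions

Difference randomness extends to c.e. semimeasures through the posteriors of true laws, and its main computational consequences survive the extension. If a universal mixture keeps the posterior of each true law away from zero, then the data compute no member of a deep class, and every c.e. set they compute is $K$-trivial. No underlying computable measure is needed. The condition amounts to Turing incompleteness on Martin-Löf random sequences, and to $K$-triviality on sequences of c.e. degree. Its uniform version characterizes $K$-triviality among all sequences.

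The link between prediction and Turing incompleteness, by contrast, depends on Martin-Löf randomness. Once the randomness deficiency may grow at any unbounded computable rate, the data can compute an arbitrary set while every optimal predictor converges to the fair coin.

### 6.2 Open Questions

We have not characterized the Turing degrees of the $M$-difference random sequences in general. By Theorem 3.1.2 and Lemma 3.2.1, no member of such a degree is compressed by a law. Is this condition also sufficient?

Every c.e. set that is $M$-density random is $K$-trivial. We do not know whether the converse holds.

Finally, Theorem 5.3.1 gives convergence but no bound on the total error. Can the squared errors relative to the uniform measure be summable, for every optimal c.e. semimeasure, on a Turing complete sequence?
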